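\documentclass[reqno,12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Quantization and Pruning Are Equivalent in Every Norm}
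\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a neural network layer with $N$ input channels, bounded weights, arbitrary calibration data, and an arbitrary norm on its outputs. Let $\pi_j$ be the smallest worst-case error attainable by keeping $j$ channels. We prove that the optimal number of bits for quantizing a neuron to error $\eps$ is $\sum_j\log_2^+(\pi_j/\eps)$, up to a factor $1+\delta$, an additive $\delta$ bits per weight, and a factor $\mathrm{poly}(1/\delta)$ in the error. These losses do not depend on the dimensions, the data, or the norm. If $k$ real parameters may be stored as well, about $k$ leading terms drop out of the sum. The lower bound applies to vector quantization, group scaling, unstructured sparsity, and their combinations. The upper bound is attained in randomized polynomial time by deleting channels and placing the remaining ones on uniform grids.
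\end{abstract}

\maketitle

\section{Introduction}

The cost of storing and evaluating a trained neural network can be reduced by quantization, which stores each weight with few bits, or by pruning, which removes weights. Post-training methods usually treat one layer at a time. Given calibration data $X\in\R^{m\times N}$, they replace each neuron $w\in\R^N$ by a simpler vector $q$ with $Xq\approx Xw$.

For quantization, error bounds are known for path-following methods \cite{LS,SPFQ} and for OPTQ \cite{OPTQ,ZZCS}. For the entrywise error, the resolution of the Koml\'os conjecture \cite{GFL1,GFL2} gives a dimension-free bound in terms of the largest column norm of $X$. Such a bound can be far from the best possible for a particular $X$. Optimality for each $X$ has been studied for the Euclidean error, where it is governed by singular values. WaterSIC \cite{WaterSIC} comes within $0.255$ bits per weight of the reverse waterfilling bound for Gaussian weights in the high-rate limit, and Saab, Zhang and Zhang \cite{SZZ} prove spectral lower bounds for formats that combine bits with real parameters.

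For pruning, successful algorithms \cite{OBS,SparseGPT} correct their errors in the same way as quantizers do. Zhang and Saab \cite{ZS} pointed out how little theory relates the two tasks, and gave one stochastic algorithm, with one entrywise error analysis, for both. Their bounds do not say how many weights are removed. They also leave open whether the two tasks share anything beyond an algorithm. Must a layer that can be quantized well also be prunable, and conversely? At what rate do bits trade against weights?

In this paper we answer these questions for every $X$ and every norm, in the bounded-weight model of \cite{ZS}. Let $s(\eta)$ be the number of input channels that must be kept to achieve error $\eta$. Our main result, Theorem \ref{main}, is a precise form of the statement
\begin{equation}\label{slogan}
\text{bits per neuron for error $\eps$, given $k$ real parameters}\ \approx\ \int_\eps^\infty\bigl(s(\eta)-k\bigr)_+\,d\log_2\eta .
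\end{equation}
Thus halving the error costs one bit for each channel that can be neither pruned nor kept in full precision. This is a reverse waterfilling formula for arbitrary norms, in which pruning errors take the place of singular values. It remains meaningful below one bit per weight, and a polynomial-time algorithm attains it. It follows that channel pruning with scalar quantization competes with every codebook, and the same tools show that channel pruning competes with low-rank approximation and with unstructured pruning.

The closest mathematical precedent is a theorem of Vershynin \cite[Theorem 4.1]{V}, which builds on Sauer--Shelah type results \cite{Pajor,HL}. In our notation, it shows that a $b$-bit code with error $\eps$ forces $\pi_j\le C(N/j)2^{b/j}\eps$. This charges all $b$ bits to each $j$ separately, so summing over $j$ loses a logarithmic factor. Our main tool is a two-scale version of his inequality (Lemma \ref{shatter}), which shows that all values of $j$ share one budget. Bounds in the other direction, on entropy in terms of widths, go back to Carl \cite{Carl}. Our pruning routine extends volume sampling \cite{DRVW} to arbitrary convex bodies. Its analysis adapts a Minkowski subtraction argument of Reis and Rothvoss \cite{RR}, and follows Rothvoss \cite{Roth} in using concentration of measure to control a randomized convex program. The order in which we round and compensate is that of \cite{OBS,OPTQ}.

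Section \ref{notation} fixes notation and Section \ref{algorithm} describes the algorithm. Section \ref{theory} contains the main theorem and its proof. Sections \ref{quant}, \ref{prune}, and \ref{both} apply it to quantization, to pruning, and to their combination.

\section{Notation}\label{notation}

A layer acts by $x\mapsto\rho(W^\top x)$, where $\rho$ is an entrywise $1$-Lipschitz function. After rescaling, we assume $W\in[-1,1]^{N\times N_1}$. The columns $W_j$ are \emph{neurons}, and the indices $i\in[N]=\{1,\dots,N\}$ are \emph{channels}. The data matrix $X\in\R^{m\times N}$ has columns $X_i$. Throughout, $\|\cdot\|$ is an arbitrary norm on $\R^m$, while $\|\cdot\|_p$ and $\|\cdot\|_F$ are the $\ell_p$ and Frobenius norms. We write $\R^S$ for the vectors supported on $S$, $\log^+=\max\{\log,0\}$, and $C,c$ for positive absolute constants that may change from line to line.

For $\cF\subseteq\R^N$ and integers $j,k\ge0$, set
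$$
\err(\cF)=\sup_{w\in[-1,1]^N}\inf_{q\in\cF}\|X(w-q)\|,\qquad
\pi_j=\min_{|S|\le j}\err(\R^S),\qquad
P_k(\eps)=\sum_{j\ge k}\log_2^+\frac{\pi_j}{\eps}.
$$
The sequence $\pi_j$ is nonincreasing and vanishes for $j\ge N$.

A \emph{system} consists of a Euclidean space $Y$ of dimension $D$, an origin-symmetric convex body $\cB\subset Y$, and vectors $x_1,\dots,x_n\in Y$. For $z\in[0,\infty)^n$, let $Z(z)=\sum_iz_i[-x_i,x_i]$, and let $Z=Z(\mathbf 1)$. Let $E_S=\spn\{x_i:i\in S\}$, and let $\Pi_S$ be the orthogonal projection onto $E_S^\perp$. For compact convex $L\subset Y$, define
$$
v_S(L)=\vol_{|S|}\bigl(Z(\mathbf 1_S)\bigr)\,\vol_{D-|S|}(\Pi_SL).
$$
This is zero if $(x_i)_{i\in S}$ is linearly dependent, and a point has $\vol_0=1$. Finally, put
$$
F(t)=\vol(\cB+tZ),\qquad f=\ln F,\qquad s(\eta)=\min\{|S|:Z\subseteq\eta\cB+E_S\}.
$$

We use two systems. The \emph{data system} has $Y=\range X$, the unit ball of $\|\cdot\|$ in $Y$, and $x_i=X_i$. Here $D\le N$ and $s(\eta)=\#\{j\ge0:\pi_j>\eta\}$, so $P_k(\eps)$ is the integral in \eqref{slogan}. For nonempty $J\subseteq[N]$ and $\eta>0$, the \emph{lifted system} has $Y=\range X\times\R^N$, the unit ball of $\|(y,v)\|_Y=\max\{\|y\|,\|v\|_\infty\}$, and $x_i=(X_i/\eta,\mathbf e_i)$ for $i\in J$. Here $D\le2N$. The second component serves to control the size of the compressed weights.

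Algorithms use real arithmetic and an oracle for $\|\cdot\|$. They are given $\Gamma\ge2$ such that $\Gamma^{-1}\|y\|_2\le\|y\|\le\Gamma\|y\|_2$ and $\|X\|_F\le\Gamma\eps$, where $\eps$ is the tolerance passed to the algorithm. Polynomial time means polynomial in $m,N,N_1,\log\Gamma$, and $1/\delta$.

\section{Compression by Repeated Pruning}\label{algorithm}

Algorithm \ref{alg:compress} reduces quantization to pruning. It first prunes $W$, leaving a set $J$ of active channels. It then rounds the active weights to a grid and \emph{prunes the matrix of rounding errors}. This moves the effect of rounding onto a smaller set $S\subset J$, so the channels in $J\setminus S$ can stay on the grid. The process repeats with $S$ in place of $J$, each time with a grid as coarse as the pruning step permits.

Rounding is performed by any operator $\cT:\R\to\Z$ with $|\cT(z)-z|\le1$, deterministic or stochastic. For $0<\delta\le1$ and a sufficiently small absolute constant $c$, the parameters are
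$$
k^+=\lceil(1+\delta)k\rceil,\quad \gamma=\frac{c\,\delta}{\log_2(2/\delta)},\quad \Lambda_0=4\Bigl(\frac{100}\gamma\Bigr)^6,\quad M=\frac{3\Lambda_0}{\gamma},\quad H=\frac{6M}{\gamma^{7}}.
$$

\begin{algorithm}[h]
\caption{\textsc{Compress}$(W,k,\eps,\delta)$}\label{alg:compress}
\begin{algorithmic}
\State\textbf{Output:} Alphabets $\cA_1,\dots,\cA_N$ and a matrix $Q$ with $Q_{ij}\in\cA_i$.
\end{algorithmic}
\begin{algorithmic}[1]
\State $(J,Q)\gets\textsc{Prune}([N],\lceil\gamma N\rceil,H\eps,W)$. Set $\cA_i=\{0\}$ for $i\notin J$.
\While{$|J|>k^+$}
\State $n\gets|J|$, \ $h\gets\lceil\gamma n\rceil$, \ $r\gets-1$.
\Repeat
\State $r\gets r+1$, \ $d\gets2^{-r}(n/N)^7$.
\State $U_{ij}\gets Q_{ij}/d-\cT(Q_{ij}/d)$ for $i\in J$, and $U_{ij}\gets0$ for $i\notin J$.
\State $(S,U')\gets\textsc{Prune}(J,h,2^rH\eps,U)$.
\Until{$|S|\le n-h$}
\State $Q\gets Q+d(U'-U)$. If $|S|<k^+$, enlarge $S$ within $J$ to size $k^+$.
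\State Set $\cA_i=d\Z\cap[-M,M]$ for $i\in J\setminus S$, and $J\gets S$.
\EndWhile
\State Set $\cA_i=\R$ for $i\in J$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:prune} selects channels in three steps. Volume sampling finds the directions in which $Z$ is long relative to $\cB$. A small uniform sample then accounts for nearly all of what remains, and a group Lasso completes the selection. Each call is repeated independently, and the output with the smallest $S$ is kept.

\begin{algorithm}[h]
\caption{\textsc{Prune}$(J,h,\eta,W)$}\label{alg:prune}
\begin{algorithmic}
\State\textbf{Input:} $J\subseteq[N]$, an integer $1\le h\le N$, $\eta>0$, and $W$ with columns in $[-1,1]^N\cap\R^J$.
\State\textbf{Output:} $S\subseteq J$ and a matrix $Q$ with columns in $\R^S$.
\end{algorithmic}
\begin{algorithmic}[1]
\State Form the lifted system. Set $\theta=h/(100N)$, $\lambda=2\theta^{-6}$, $\alpha=\bigl(2\sum_{i\in J}\|x_i\|_Y\bigr)^{-1}$.
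\State Draw $S_0\subseteq J$ with probability $\theta^{|S_0|}v_{S_0}(\cB)/F(\theta)$.
\State Draw $S_1\subseteq J$ by including each index independently with probability $\theta$.
\State To within $\alpha/8$, minimize $\sum_{i\notin S_0\cup S_1}\max_j|Q_{ij}|$ subject to
$$Q_j\in\R^J,\qquad\|X(W_j-Q_j)\|\le\lambda\eta,\qquad\|W_j-Q_j\|_\infty\le\lambda\qquad(j\le N_1).$$
\State $T\gets\{i\notin S_0\cup S_1:\max_j|Q_{ij}|\ge2\alpha\}$, \ $S\gets S_0\cup S_1\cup T$.
\State Set the rows of $Q$ outside $S$ to zero.
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}\label{theory}

We first specify the compression schemes against which Algorithm \ref{alg:compress} is compared. We then state the main theorem and derive it from technical lemmas, whose proofs follow.

\subsection{Main Theorem}

\begin{definition}
A \emph{$(k,b)$-format} is a union of at most $2^b$ affine subspaces of $\R^N$, each of dimension at most $k$. It is \emph{scalar} if it is a product $\cA_1\times\dots\times\cA_N$ in which at most $k$ factors equal $\R$ and the others are finite grids $d_i\Z\cap[-M_i,M_i]$ with $\sum\log_2|\cA_i|\le b$.
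\end{definition}

A neuron in such a format is described by $b$ bits and $k$ real numbers. Vector quantizers have $k=0$. Approximation from a fixed subspace has $b=0$. Unstructured $k$-sparse pruning has $b=\log_2\binom Nk$, and group quantization has $k$ equal to the number of scales. In a scalar format, $\cA_i=\{0\}$ means that channel $i$ is pruned.

\begin{theorem}\label{main}
For every $X$, every norm, every integer $k\ge0$, every $\eps>0$, and every $0<\delta\le1$, the following hold.
\begin{enumerate}[a.]
\item If some $(k,b)$-format has error at most $\eps$, then
$$P_{k^+}\bigl(32\,\delta^{-2}\eps\bigr)\le(1+\delta)\,b+\delta N.$$
\item There is a scalar $(k^+,b)$-format with error at most $C\delta^{-22}\eps$ and
$$b\le(1+\delta)\,P_k(\eps)+\delta N.$$
\item For every $W\in[-1,1]^{N\times N_1}$, with probability at least $0.99$, Algorithm \ref{alg:compress} returns in polynomial time a scalar $(k^+,b)$-format, with $b$ bounded as in b, and columns $Q_j$ in this format with $\max_j\|X(W_j-Q_j)\|\le C\delta^{-22}\eps$.
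\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part a.} We work in the data system. Put $\tau_0=\delta^2/(32\eps)$. We may assume $\pi_{k^+}>1/\tau_0$, and we put $\tau_1=1/\pi_{k^+}$. Then
\begin{equation}\label{area}
P_{k^+}(1/\tau_0)\ln2=\int_{\tau_1}^{\tau_0}\bigl(s(1/\tau)-k^+\bigr)\frac{d\tau}\tau .
\end{equation}
Apply inequality \eqref{key} of Lemma \ref{shatter} with $t=2\tau/\delta$ and $u=et$. Since $1-\ln(1+\delta/2)\ge1/(1+\delta)$, it gives
$$s(1/\tau)\le(1+\delta)\bigl(f(et)-f(t)\bigr).$$
Let $t_i=2\tau_i/\delta$, so that $t_0=\delta/(16\eps)$. By Lemma \ref{cover}, applied to the images under $X$ of the subspaces in the format,
$$
\int_{t_1}^{t_0}\bigl(f(et)-f(t)\bigr)\frac{dt}t=\int_1^e\bigl(f(rt_0)-f(rt_1)\bigr)\frac{dr}r
\le b\ln2+k\ln\frac{\tau_0}{\tau_1}+\frac{e\delta N}8 .
$$
As $k^+\ge(1+\delta)k$, the right side of \eqref{area} is at most $(1+\delta)b\ln2+e\delta N/4$. Since $e/4<\ln2$, part a follows.

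\emph{Part c.} Let $s$ refer to the data system and write $\eps'=H\eps$. By Lemma \ref{select}, every call to \textsc{Prune} satisfies \eqref{guarantee} with $\Lambda=4(100N/h)^6$. Assume for now that every call with parameters $h,\eta$ also returns a set with
\begin{equation}\label{success}
|S|\le s(\eta)+h-1 .
\end{equation}

We first bound the error. The initial call changes each weight by at most $\Lambda_0$ and each neuron's output by at most $\Lambda_0\eps'$. In a round of the while loop with $|J|=n$, we have $\Lambda\le\Lambda_0(N/n)^6$, so $d\Lambda\le2^{-r}\Lambda_0n/N$. The round therefore changes each weight by at most $\Lambda_0n/N$ and each output by at most $\Lambda_0\eps'n/N$. The value of $n$ shrinks by at least a factor $1-\gamma$ from one round to the next, so the ratios $n/N$ sum to at most $1/\gamma$. Hence all weights stay in $[-M,M]$, and the final error is at most
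$$M\eps'\le C\gamma^{-21}\eps\le C\delta^{-22}\eps .$$
For $i\in J\setminus S$ we have $U'_{ij}=0$, so the updated weight is $d\,\cT(Q_{ij}/d)\in\cA_i$. It is never changed again.

We next count bits. Put $\beta=1-2\gamma\ge1/(1+\delta)$ and $g(x)=\log_2^+(\pi_{\lfloor x\rfloor}/\eps')$, a nonincreasing function. By \eqref{success}, the inner loop stops once $s(2^r\eps')\le n-2h+1$. The integer $n-2h+1$ exceeds $\beta n-1$, so it is at least $\lfloor\beta n\rfloor$. Thus the loop stops with $r\le g(\beta n)+1$.

Label the channels of $J\setminus S$ by the integers $l$ with $|S|<l\le n$. Their alphabet has at most $3M/d$ elements, so the channel labeled $l$ uses at most
$$
g(\beta l)+7\log_2\frac Nl+\log_2(6M)\ \le\ g(\beta l)+\log_2H+7\log_2^+\frac{\gamma N}l
$$
bits. Over the whole run the labels are distinct, and by \eqref{success} for the initial call they satisfy $k^+<l\le s(\eps')+\gamma N$. Since $\beta k^+\ge k$,
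$$
\sum_{l>k^+}g(\beta l)\le\frac1\beta\int_k^\infty g=\frac{P_k(\eps')}\beta,
\qquad
7\sum_{l\ge1}\log_2^+\frac{\gamma N}l\le11\gamma N .
$$
The definition of $P_k$ gives $P_k(\eps')+(s(\eps')-k)_+\log_2H\le P_k(\eps)$. Altogether,
$$
b\le\frac{P_k(\eps)}\beta+\gamma N(11+\log_2H)\le(1+\delta)P_k(\eps)+\delta N
$$
by the choice of $\gamma$.

Finally, $\pi_0\le\sqrt N\,\Gamma^2\eps$, so as long as \eqref{success} holds there are at most $CN\log(N\Gamma)$ calls. By Lemma \ref{select}, each run of \textsc{Prune} satisfies \eqref{success} with probability at least $1/20$, whatever its input. A number of repetitions logarithmic in the number of calls makes all calls satisfy it with probability at least $0.99$.

\emph{Part b.} Repeat this argument with nearest-integer rounding, replacing \textsc{Prune} by the sets of Lemma \ref{select}a with $s(\eta)$ in place of $k$. Those sets work for all inputs at once, so the alphabets do not depend on the neuron.
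\end{proof}

\subsection{Technical Lemmas}

Lemmas \ref{facts}--\ref{dilate} hold in any system. The first collects standard facts.

\begin{lemma}\label{facts}\leavevmode
\begin{enumerate}[a.]
\item For compact convex $L$, $A\subseteq[n]$, and $t\ge0$, we have $v_A(L+tZ)=\sum_{S\supseteq A}t^{|S\setminus A|}v_S(L)$. In particular, $F(t)=\sum_St^{|S|}v_S(\cB)$.
\item If $L$ is nonempty, compact, convex, and of dimension at most $k$, then $\vol(\cB+tL)$ is a polynomial in $t\ge0$ of degree at most $k$ with nonnegative coefficients.
\item If an origin-symmetric convex set contains a translate of $tZ$, it contains $tZ$.
\item Let $\xi$ have $n$ independent, finitely valued coordinates, and let $d_H$ be the Hamming distance. If $\P(\xi\in\cG)>0$, then $\E\,d_H(\xi,\cG)\le\sqrt{\tfrac n2\ln(1/\P(\xi\in\cG))}$.
\end{enumerate}
\end{lemma}

Part a follows by adding one segment at a time, since adding $t[-x,x]$ lengthens each chord parallel to $x$ by $2t\|x\|_2$. Part b is Minkowski's theorem on mixed volumes \cite[Section 5.1]{Sch}. For part c, average the translate with its reflection. Part d is the bounded differences inequality \cite{McD} applied to the event $d_H(\xi,\cG)=0$.

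The next lemma bounds the number of channels by the growth rate of $F$.

\begin{lemma}\label{shatter}
Let $L\subset Y$ be compact and convex, and let $t\ge0$ and $\tau>0$. Call $S$ \emph{good} if $L+E_S$ contains a translate of $\tau Z$. Then
\begin{equation}\label{sauer}
\vol(L+tZ)\le\sum_{S\text{ good}}(t+\tau)^{|S|}v_S(L).
\end{equation}
Consequently, for every $u\ge t+\tau$,
\begin{equation}\label{key}
s(1/\tau)\,\ln\frac u{t+\tau}\le f(u)-f(t).
\end{equation}
\end{lemma}

\begin{proof}
We first prove \eqref{sauer} for $t=0$, by induction on $n$ and in all dimensions at once. If $n=0$, then either $L$ is empty or $\emptyset$ is good, and equality holds. If $x_n=0$ we discard it. Otherwise let
$$L'=\{y:y+\tau[-x_n,x_n]\subseteq L\},\qquad L''=\Pi_{\{n\}}L .$$
Passing from $L$ to $L'$ shortens each chord parallel to $x_n$ by at most $2\tau\|x_n\|_2$, so
$$\vol(L)\le\vol(L')+2\tau\|x_n\|_2\vol_{D-1}(L'').$$
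Apply the induction hypothesis to $L'$ with the vectors $x_1,\dots,x_{n-1}$, and to $L''$ with their projections. If $S$ is good for $L'$, then it is good for $L$, and $v_S(L')\le v_S(L)$. If $S$ is good for $L''$, then $S\cup\{n\}$ is good for $L$, and $2\|x_n\|_2\,v_S(L'')=v_{S\cup\{n\}}(L)$. The two resulting families of good sets are disjoint, which completes the induction.

Now fix $A$ with $(x_i)_{i\in A}$ independent. Apply the case just proved to $\Pi_AL$ and the vectors $\Pi_Ax_i$, $i\notin A$, and multiply by $\vol_{|A|}(Z(\mathbf 1_A))$. The union of $A$ with a good set for $\Pi_AL$ is good for $L$, so
$$v_A(L)\le\sum_{S\supseteq A,\ S\text{ good}}\tau^{|S\setminus A|}v_S(L).$$
This is trivial for dependent $A$. Multiply by $t^{|A|}$ and sum over $A$. Lemma \ref{facts}a and the binomial theorem give \eqref{sauer}.

For $L=\cB$, every good set has at least $s(1/\tau)$ elements, by Lemma \ref{facts}c. Hence $F(t)\le((t+\tau)/u)^{s(1/\tau)}F(u)$, which is \eqref{key}.
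\end{proof}

In the other direction, any accurate format limits the growth of $F$.

\begin{lemma}\label{cover}
Suppose $Z\subseteq\bigcup_a(V_a+\eps\cB)$ for at most $2^b$ affine subspaces $V_a\subseteq Y$ of dimension at most $k$. Then, for $0<t\le u$,
$$f(u)-f(t)\le b\ln2+k\ln(u/t)+D\eps(u+t).$$
\end{lemma}

\begin{proof}
Let $L_a=V_a\cap(Z+\eps\cB)$, and discard those that are empty. Then $Z\subseteq\bigcup_a(L_a+\eps\cB)$, so the sets $(1+u\eps)\cB+uL_a$ cover $\cB+uZ$. By scaling and Lemma \ref{facts}b,
$$
\vol\bigl((1+u\eps)\cB+uL_a\bigr)\le(1+u\eps)^D\vol(\cB+uL_a)\le(1+u\eps)^D(u/t)^k\vol(\cB+tL_a).
$$
Moreover, $\cB+tL_a\subseteq(1+t\eps)(\cB+tZ)$. Summing over $a$ gives
$$F(u)\le2^b(u/t)^k(1+u\eps)^D(1+t\eps)^DF(t),$$
and we take logarithms.
\end{proof}

For the algorithm we need a probabilistic counterpart of Lemma \ref{shatter}. It adapts \cite[Theorem 17]{RR} to the reverse inclusion.

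\begin{lemma}\label{dilate}
Let $\xi_1,\dots,\xi_n\in[0,t]$ be independent, each with mean $\sigma$. Then
$$\P\bigl(\sigma Z\subseteq\cB+Z(\xi)\bigr)\ge\vol(\cB)/\vol(\cB+tZ).$$
\end{lemma}

\begin{proof}
Let $L_0=\cB$ and $L_i=\{y:y+\sigma[-x_i,x_i]\subseteq L_{i-1}+\xi_i[-x_i,x_i]\}$. A chord of $L_{i-1}$ parallel to $x_i$ of length $\ell$ becomes one of length $(\ell+2(\xi_i-\sigma)\|x_i\|_2)_+$, whose expectation over $\xi_i$ is at least $\ell$. Hence $\E\vol(L_n)\ge\vol(\cB)$. By induction, $L_n+\sigma Z\subseteq\cB+Z(\xi)$. In particular $\vol(L_n)\le\vol(\cB+tZ)$, so $L_n$ is nonempty with at least the stated probability. When it is nonempty, Lemma \ref{facts}c gives the inclusion.
\end{proof}

\begin{lemma}\label{select}
Let $J\subseteq[N]$ be nonempty, $h\in[N]$, and $\eta>0$. Suppose some linear subspace of dimension at most $k$ has error at most $\eta$, as is the case when $\pi_k\le\eta$. Consider the condition
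\begin{equation}\label{guarantee}
q\in\R^S,\qquad\|X(w-q)\|\le\Lambda\eta,\qquad\|w-q\|_\infty\le\Lambda .
\end{equation}
\begin{enumerate}[a.]
\item There is $S\subseteq J$ with $|S|<k+h$ such that every $w\in[-1,1]^N\cap\R^J$ admits a vector $q$ satisfying \eqref{guarantee} with $\Lambda=64(N/h)^2$.
\item Algorithm \ref{alg:prune} can be implemented in polynomial time. Every pair $(W_j,Q_j)$ satisfies \eqref{guarantee} with $\Lambda=4(100N/h)^6$, and $|S|<k+h$ with probability at least $1/20$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in the lifted system, where the two inequalities in \eqref{guarantee} say that $\|\sum_i(w_i-q_i)x_i\|_Y\le\Lambda$. If $\mathcal E$ is the given subspace, then $Z\subseteq\cB+(X\mathcal E\times\{0\})$. Lemma \ref{cover} therefore gives
\begin{equation}\label{slope}
f(u)-f(t)\le k\ln(u/t)+2N(u+t)\qquad(0<t\le u).
\end{equation}

\emph{Part a.} Take $t=h/(16N)$, $\tau=th/(4N)$, and $u=et$. By \eqref{key} and \eqref{slope},
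$$\Bigl(1-\frac h{4N}\Bigr)s(1/\tau)\le k+\frac h2 .$$
As $s(1/\tau)\le N$, we get $s(1/\tau)\le k+3h/4$, and $1/\tau=64(N/h)^2$.

\emph{Part b: error.} The convex program has the feasible point $Q=W$. Deleting the rows outside $S$ changes $\sum_iQ_{ij}x_i$ by at most $2\alpha\sum_i\|x_i\|_Y=1$ in norm. So \eqref{guarantee} holds with $\Lambda=\lambda+1\le4\theta^{-6}$.

\emph{The two samples.} By \eqref{slope}, $\E\,2^{|S_0|}=F(2\theta)/F(\theta)\le2^ke^{0.06h}$. Markov's inequality gives
\begin{equation}\label{samples}
\P(|S_0|\ge k+h/2)\le\bigl(e^{0.06}/\sqrt2\bigr)^h<0.76,\qquad\P(|S_1|\ge h/4)\le0.04 .
\end{equation}

\emph{A fractional completion.} Let $\xi=\theta^5\mathbf 1_{S_1}$, whose coordinates have mean $\theta^6$. Given $S_0$, let $\cG$ be the set of $\xi'\in\{0,\theta^5\}^J$ such that $\theta^6Z\subseteq\cB+Z(\xi')+E_{S_0}$. Lemma \ref{dilate}, applied after projecting by $\Pi_{S_0}$, gives
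$$\frac1{\P(\xi\in\cG\mid S_0)}\le\frac{v_{S_0}(\cB+\theta^5Z)}{v_{S_0}(\cB)} .$$
By Lemma \ref{facts}a, the right side has expectation $F(\theta+\theta^5)/F(\theta)\le(1+\theta^4)^N$. Lemma \ref{facts}d and Jensen's inequality now give $\E\,d_H(\xi,\cG)\le N\theta^2/\sqrt2$.

Let $\xi'\in\cG$ be nearest to $\xi$. Let $z^*$ equal $\lambda\xi'$ outside $S_1$ and zero on $S_1$, and put $V=E_{S_0\cup S_1}$. Then
\begin{equation}\label{certificate}
2Z\subseteq\lambda\cB+Z(z^*)+V,\qquad\E\|z^*\|_1\le\frac2\theta\cdot\frac{N\theta^2}{\sqrt2}<0.015\,h .
\end{equation}

\emph{Sparsity of the solution.} Put $y_j=\sum_iW_{ij}x_i\in Z$. Call $z\ge0$ feasible if $y_j\in\lambda\cB+Z(z)+V$ for every $j$. The value of the convex program is the least $\|z\|_1$ over feasible $z$. For the computed solution, let $z_i=\max_j|Q_{ij}|$ outside $S_0\cup S_1$ and $z_i=0$ elsewhere. Since $\alpha\le1/2$, the vector $z'=(1-\alpha)z-\alpha\mathbf 1_T$ is nonnegative. Writing $y_j=(1-\alpha)y_j+\alpha y_j$ and using \eqref{certificate},
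$$
y_j\in(1-\alpha)\lambda\cB+Z(z')+2\alpha Z+V\subseteq\lambda\cB+Z(z'+\alpha z^*)+V .
$$
So $z'+\alpha z^*$ is feasible, and near-optimality of $z$ gives
$$\|z\|_1-\alpha/8\le\|z\|_1-\alpha|T|+\alpha\|z^*\|_1 .$$
That is, $|T|\le\|z^*\|_1+1/8$. By \eqref{certificate}, $\P(|T|\ge h/4)\le\P(\|z^*\|_1\ge h/8)\le0.12$. Together with \eqref{samples}, this gives $|S|<k+h$ with probability at least $0.08$.

\emph{Running time.} Index $J$ by $1,\dots,n$ and decide membership in $S_0$ one index at a time. By Lemma \ref{facts}a, for $A\subseteq[i]$,
$$\P(S_0\cap[i]=A)=\frac{\theta^{|A|}}{F(\theta)}\;v_A\Bigl(\cB+\theta\sum_{l>i}[-x_l,x_l]\Bigr).$$
Each conditional probability is thus determined by determinants and by the volumes of two convex bodies. These bodies lie between centered balls of radii $1/\Gamma$ and $\mathrm{poly}(N,\Gamma)$. As projections of Minkowski sums, they have polynomial-time weak membership oracles \cite{GLS}. Their volumes can therefore be approximated to relative error $\zeta$, with failure probability $\zeta$, in time polynomial in $m$, $N$, $\log\Gamma$, and $1/\zeta$ \cite{DFK}. Taking $\zeta=c/N$ samples $S_0$ to within $0.01$ in total variation, which leaves a success probability above $1/20$. The feasible region of the convex program is bounded and contains a ball of radius $\Gamma^{-2}$ about $W$, so the ellipsoid method \cite{GLS} solves it to the required accuracy in polynomial time.
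\end{proof}

\section{Quantization}\label{quant}

\subsection{Choice of format}
Here $k=0$. Let $R(\eps)$ be the least $b$ for which some $(0,b)$-format has error at most $\eps$. This is the rate of the best vector quantizer, with no restriction on its codebook or running time. We compare rates at exactly the same error.

\subsection{Error analysis}

\begin{proposition}\label{formula}
Let $\Delta=N\log_2(2+R(\eps)/N)$. For every $X$, every norm, and every $\eps>0$,
$$\Bigl|R(\eps)-\sum_{j\ge0}\log_2^+\frac{\pi_j}\eps\Bigr|\le C\Delta .$$
With suitable parameters, Algorithm \ref{alg:compress} achieves error $\eps$ with at most $R(\eps)+C\Delta$ bits per neuron.
\end{proposition}

\begin{proof}
Take $\delta=1/(2+R(\eps)/N)$, so that $\delta R(\eps)\le N$. For $A\ge1$ and $\eta>0$ we have $P_0(\eta/A)\le P_0(\eta)+N\log_2A$. Theorem \ref{main}a then gives $P_0(\eps)\le R(\eps)+C\Delta$. Now apply parts b and c with tolerance $\eps/A$, where $A=C\delta^{-22}$. They give error $\eps$ with at most $(1+\delta)(P_0(\eps)+N\log_2A)+\delta N\le P_0(\eps)+C\Delta$ bits.
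\end{proof}

\begin{remark}
The logarithm in the displayed estimate is necessary. Take $X=\mathrm{diag}(2^{-1},\dots,2^{-N})$, the $\ell_1$ norm, and $\eps=2^{-N}$. Then $\pi_j\le2^{-j}$, so $P_0(\eps)\le N(N+1)/2$. Comparing volumes gives $R(\eps)\ge N(N-1)/2+\log_2N!$, while $R(\eps)\le CN^2$.
\end{remark}

If running time is ignored, scalar formats lose only about three bits per weight. This is achieved by a single path-following pass which, as in \cite{ZS}, accepts general operators. Shrinking a body to the part with long chords is a classical device, used in related forms in \cite{Rogers,Ban}.

\begin{proposition}\label{onepass}
For every convex body $G\subset\R^N$ there are steps $d_t>0$ with $\prod_td_t\ge e^{-N}\vol(G)$ and functions $\phi_t$ with the following property. For all $w$ and all operators with $|\cT_t(z)-z|\le d_t/2$, the recursion
$$q_t=\cT_t\bigl(w_t+\phi_t(q_1-w_1,\dots,q_{t-1}-w_{t-1})\bigr)$$
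ends with $q-w\in G$. Consequently, some scalar $(0,b)$-format has error at most $\eps$ and $b\le R(\eps)+N\log_2(3e)$.
\end{proposition}

\begin{proof}
Put $G_N=G$. Given $G_t\subset\R^t$ and $y$ in its projection to $\R^{t-1}$, let $\ell(y)$ and $\phi_t(y)$ be the length and midpoint of $\{a:(y,a)\in G_t\}$. The function $\ell$ is concave and upper semicontinuous. By the Brunn--Minkowski inequality, $\psi(a)=\vol_{t-1}\{\ell\ge a\}$ is log-concave. Let $d_t$ maximize $a\psi(a)$, and put $G_{t-1}=\{\ell\ge d_t\}$.

The concave function $\ln\psi(a)$ lies below $\ln\psi(d_t)-\ln(a/d_t)$ and touches it at $d_t$, so it lies below the tangent line there. Hence $\psi(a)\le\psi(d_t)e^{1-a/d_t}$, and
$$\vol_t(G_t)=\int_0^\infty\psi\le e\,d_t\vol_{t-1}(G_{t-1}).$$
This proves the product bound. By induction on $t$, the first $t$ entries of $q-w$ lie in $G_t$.

Now take $G=\{v\in[-1,1]^N:\|Xv\|\le\eps\}$. The cube is covered by $2^{R(\eps)}$ translates of $\{v:\|Xv\|\le\eps\}$, and by Anderson's inequality \cite{And} the centered one meets it in the largest volume. So $\vol(G)\ge2^{N-R(\eps)}$. Let $\cT_t$ round to $d_t\Z$. Since $|q_t|\le2$ and $d_t\le2$, the $t$-th alphabet needs at most $6/d_t$ elements, and $\prod_t(6/d_t)\le(3e)^N2^{R(\eps)}$.
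\end{proof}

The base $e$ in the product bound is optimal. For the unit $\ell_1$ ball $G$ one needs $\sum_td_t\le2$, so $\prod_td_t\le(N!/N^N)\vol(G)$.

\section{Pruning}\label{prune}

\subsection{Choice of format}
Channel pruning uses one coordinate subspace for all neurons. We compare it with two more flexible formats: an arbitrary subspace, and the set of all $k$-sparse vectors, in which each neuron chooses its own mask.

\subsection{Error analysis}

\begin{proposition}\label{structured}
Let $0<\delta\le1$, $\eps>0$, and $j=\lfloor k+\delta N\rfloor$.
\begin{enumerate}[a.]
\item If some $k$-dimensional subspace has error at most $\eps$, then $\pi_j\le64\,\delta^{-2}\eps$.
\item If the set of $k$-sparse vectors has error at most $\eps$, then $\pi_j\le16\,e^{2/\delta}\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part a is Lemma \ref{select}a with $J=[N]$ and $h=\lceil\delta N\rceil$. In part b we may assume $k\le N$, and we have a $(k,N)$-format. In the data system, combine \eqref{key} and Lemma \ref{cover} with $u=1/(8\eps)$ and $t=\tau=e^{-2/\delta}u/2$. This gives
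$$\frac2\delta\,s(1/\tau)\le N\ln2+k\Bigl(\frac2\delta+\ln2\Bigr)+\frac N4\le\frac{2k}\delta+2N ,$$
and $1/\tau=16e^{2/\delta}\eps$.
\end{proof}

Part a is a column subset selection theorem for arbitrary normed spaces. For the spectral and Frobenius norms, such results are proved in \cite{DRVW,BDM}. Part b relies on refitting the weights that are kept, as post-training methods do.

\begin{remark}
A polynomial dependence on $1/\delta$ in Theorem \ref{main}a is unavoidable. Let $X$ consist of the row $\mathbf 1^\top$ above the identity matrix, with the $\ell_\infty$ norm. The $2N+1$ vectors $(l/N)\mathbf 1$, $|l|\le N$, form a format with error at most $2$. On the other hand, if a $j$-sparse vector approximates $w=\mathbf 1$ with error $\eta$, then $N-\eta\le j(1+\eta)$. So $\pi_j\ge(N-j)/(j+1)$, and $P_0(2A)\ge cN/A$ for fixed $A\ge1$ and large $N$. The factor $32\delta^{-2}$ therefore cannot be reduced below $c/\delta$, and the term $\delta N$ cannot be dropped.
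\end{remark}

\section{Quantization with pruning}\label{both}

\subsection{Choice of format}
We now allow any $k$ and $b$. Solving $P_k(\eps)=b$ for $\eps$ gives
$$\eps=\max_{l\ge1}\ 2^{-b/l}\,(\pi_k\pi_{k+1}\cdots\pi_{k+l-1})^{1/l}.$$
This has the shape of the Euclidean lower bound for group scaling in \cite[Theorem 3.1]{SZZ}, with pruning errors in place of singular values. By Theorem \ref{main}, it describes the best $(k,b)$-format in any norm, up to the stated losses. We show next that Algorithm \ref{alg:compress} also competes with formats that work only for random neurons, even if they work with exponentially small probability.

\subsection{Error analysis}

\begin{proposition}\label{universal}
Let $0<\delta\le1$. Suppose some $(k,b)$-format $\cF$ satisfies
$$\P_{w\sim\mathcal N(0,I)}\Bigl(\min_{q\in\cF}\|X(w-q)\|\le\eps\Bigr)\ge2^{-\delta N}.$$
Then for every $W\in[-1,1]^{N\times N_1}$, with probability at least $0.99$, the call $\textsc{Compress}(W,k^+,64\delta^{-5/2}\eps,\delta)$ achieves error $C\delta^{-25}\eps$ on every neuron. It uses at most $(k^+)^+$ full-precision channels and $(1+\delta)^2b+11\delta N$ bits per neuron.
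\end{proposition}

\begin{proof}
We use the small-ball argument of Kuelbs and Li \cite{KL}. One of the affine subspaces of $\cF$ succeeds with probability at least $2^{-b-\delta N}$. Let $\mathcal E$ be the parallel linear subspace and let $G=\{w:\min_{q\in\mathcal E}\|X(w-q)\|\le\eps\}$, a symmetric convex set. Write $\nu$ for the standard Gaussian measure. Anderson's inequality \cite{And} gives $\nu(G)\ge2^{-b-\delta N}$. By symmetry, $\nu(v+G)\ge e^{-\|v\|_2^2/2}\nu(G)$ for all $v$.

A maximal family of disjoint translates $v+G$ with $v\in\sqrt\delta[-1,1]^N$ therefore has at most $2^{b+2\delta N}$ members. The corresponding sets $v+2G$ cover $\sqrt\delta[-1,1]^N$. So the subspaces $v/\sqrt\delta+\mathcal E$ form a $(k,b+2\delta N)$-format with error at most $2\eps/\sqrt\delta$. Apply parts a and c of Theorem \ref{main}.
\end{proof}

We finish with an explicit bound for the entrywise error studied in \cite{ZS}.

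\begin{proposition}\label{entrywise}
Let $\max_{i,j}|W_{ij}|\le K$ and $0<\delta\le1$. In randomized polynomial time one can compute a matrix $Q$ with at most $\delta N$ nonzero rows, whose columns lie in a common scalar $(0,\delta N)$-format, such that
$$\max_{i,j}\bigl|\rho(XW)_{ij}-\rho(XQ)_{ij}\bigr|\le C\delta^{-25}K\,\frac{\|X\|_F}{\sqrt N}.$$
\end{proposition}

\begin{proof}
Rescale so that $K=1$, and use the $\ell_\infty$ norm. A standard normal variable $g$ satisfies $\P(|g|\le a)\ge e^{-C/a^2}$ for all $a>0$. By \v Sid\'ak's inequality \cite{Sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $\P(\|Xw\|_\infty\le\eps)\ge\exp(-C\|X\|_F^2/\eps^2)$ for $w\sim\mathcal N(0,I)$. So Proposition \ref{universal} applies to $\cF=\{0\}$, with $\delta/11$ in place of $\delta$ and $\eps=C\|X\|_F/\sqrt{\delta N}$. It yields at most $\delta N$ bits per neuron. Every nonzero row costs at least one bit, and $\rho$ is $1$-Lipschitz.
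\end{proof}

Compared with \cite{ZS}, this bound has no logarithmic factors, guarantees a prescribed sparsity, and depends on the root mean square column norm instead of the largest. Applying the Koml\'os theorem to each neuron also removes the logarithms, with a better dependence on $\delta$, but it gives each neuron its own mask. Here one set of $\delta N$ channels serves any number of neurons, so all other neurons of the preceding layer can be deleted.

\begin{remark}
The constants and exponents for Algorithm \ref{alg:compress} are large and have not been optimized, and we do not propose it as a practical method. Our optimality statements concern one layer with worst-case or Gaussian weights. A particular trained matrix may be more compressible, and we make no claim about optimal compression of several layers jointly.
\end{remark}

\end{document}
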